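# SMOOTHNESS THRESHOLDS OF REGULARIZATION LEARNING WITH POSITIVE AND NEGATIVE QUASI-SAMPLES

Claude

*Autonomous unpublished manuscript*

## Abstract

Akaho's regularization learning trains a network on quasi-samples, which are training samples disturbed by noise. If the density of the samples has more than two derivatives, his error bound requires some quasi-samples to be learned with negative weight. We ask when these negative quasi-samples are necessary and when they are sufficient. Consider the square loss, $d$-dimensional inputs, and a joint density of Hölder smoothness $s$ with no lower bound. The best possible generalization error is then of order $n^{-s/(s+d)}$. We show that ordinary noise of constant level attains this order if and only if $s\le3$, and that no nonnegative weighting fixed in advance improves on $n^{-3/(d+3)}$. With negative quasi-samples, a constant level attains it if and only if $s\le6$. If the level of ordinary noise varies with the position, the threshold is $\min(4,3d/(d-1))$, with a logarithmic loss at $s=d=4$. The values $3$, $6$ and $3d/(d-1)$ all come from double zeros of the density.

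## 1 Introduction

Adding noise to the training samples is one of the simplest ways to improve the generalization of a neural network. This paper determines how much smoothness of the problem such a method can exploit.

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent samples from an unknown density $P(x,y)$, with inputs in $\Omega=[-1/2,1/2]^d$ and outputs in $[0,1]$. A network realizes a set $\mathcal Q$ of measurable functions $q:\Omega\to[0,1]$, and we want a small *expected risk*

$$I(q)=\int (y-q(x))^2P(x,y)\,dx\,dy. \tag{1}$$

Akaho [1] proposed to replace $P$ by its Parzen estimate, or equivalently to train on noisy copies of the samples, which he called *quasi-samples*. If $w(\cdot,X_i)$ is the density of a disturbed copy of $X_i$, the network minimizes

$$\hat I(q)=\frac1n\sum_{i=1}^n\int_\Omega w(x,X_i)(Y_i-q(x))^2\,dx. \tag{2}$$

Independent centered noise on the outputs only adds a constant to (2), so we omit it.

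For an $s$ times differentiable density and a general loss, Akaho bounded the root mean square of the generalization error by a multiple of $n^{-s/(2s+d+1)}$. When $s>2$ his kernel has negative values, and he introduced negatively weighted quasi-samples to implement it. His noise level also depends on the position. Later analyses of noise injection gave consistency [10] and an expansion for small noise [4]. The statistical results closest to our problem do not tell what his two devices achieve, for the following reasons.

1. Nonnegative kernels are known to exploit only two derivatives in the $L^2$ error of a density [17]. The risk (1) behaves differently where the density is small, and a smooth density with bounded support always has zeros.

2. Zeros are known to change the optimal rate in the Hellinger distance [2]. The Hellinger bound for Parzen method in [3] assumes smoothness of the square root of the density. This root may be no better than Lipschitz, however smooth the density is.

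3. The pointwise rates for small densities in [13] are for $s\le2$, and it is observed there that the variance can be too large when $s>2$. Flatness conditions [14] remove this difficulty by excluding zeros such as $x^2$.

4. Results on regression with a degenerate input density [8][15] assume that the regression function is regular. Smoothness of $P$ gives no uniform bound of this kind.

We keep the zeros and estimate their total effect. Section 2 introduces a suitable error of density approximation. Section 3 states the main results, theorems 1–3, each with matching upper and lower bounds. The proofs are in the appendices.

## 2 Density approximation near zeros

### 2.1 Densities and kernels

Fix a real number $s>0$. Let $C_s$ be the set of functions whose partial derivatives of order less than $s$ are bounded by $L$, and whose derivatives of order $\lceil s\rceil-1$ are Hölder continuous with exponent $s+1-\lceil s\rceil$ and constant $L$. We assume that $P$ belongs to $C_s$ on $\mathbb R^{d+1}$ and vanishes outside $\Omega\times[0,1]$. The constant $L$ is fixed and large enough in terms of $s$ and $d$.

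A *kernel* is a bounded even function $K$ on $\mathbb R^d$ with integral one and finite absolute moments of all orders. We call it

- a *noise kernel* if $K\ge0$, for example a normal density;
- *of order $s$* if its moments of every degree $k$ with $1\le k<s$ vanish;
- *short* if it vanishes outside $[-1/8,1/8]^d$.

Parzen method with *level* $h\in(0,1]$ uses $w(x,x')=K_h(x-x')$, where $K_h(u)=h^{-d}K(u/h)$. We write

$$v=\frac1{nh^d},\qquad h_0=n^{-1/(s+d)},\qquad \varepsilon_n(s)=n^{-s/(s+d)}.$$

The symbols $\lesssim,\gtrsim,\asymp$ hide constants depending only on $s,d,L,K$, and $n$ is assumed large. The root mean square of a random variable is denoted by $\|\cdot\|$. A sum $\sum'$ runs over the even integers $k$ with $2\le k<s$.

### 2.2 Error of Parzen method

Define

$$f_1(x)=\int yP(x,y)\,dy,\qquad f_0(x)=\int(1-y)P(x,y)\,dy.$$

Both are nonnegative members of $C_s$. The input density is $f=f_0+f_1$, and the regression function is $m=f_1/f$. Their estimates are

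$$\hat f_1(x)=\frac1n\sum_iY_iw(x,X_i),\qquad \hat f_0(x)=\frac1n\sum_i(1-Y_i)w(x,X_i),\qquad \hat f=\hat f_0+\hat f_1.$$

Up to terms independent of $q$,

$$I(q)=\int_\Omega \bigl(f_1(1-q)^2+f_0q^2\bigr),\qquad \hat I(q)=\int_\Omega \bigl(\hat f_1(1-q)^2+\hat f_0q^2\bigr). \tag{3}$$

We measure the approximation error by

$$\Delta=\sum_{j=0,1}\int_\Omega\phi(f_j,\hat f_j-f_j),\qquad \phi(a,t)=\frac{t^2}{a+|t|},\quad \phi(0,0)=0. \tag{4}$$

For nonnegative estimates, $\Delta$ is equivalent to a squared Hellinger distance. It remains meaningful for signed estimates.

Appendix A bounds $\Delta$ for all $P$. The exponents can be anticipated from the example $f(x)=x_1^2$.

- A noise kernel adds about $h^2$ to $f$. This overwhelms $f$ on a slab of width $h$, whose mass is $h^3$.
- A kernel of high order adds nothing on average, but fluctuates by $\sigma=h\sqrt v$. This overwhelms $f$ on a slab of width $\sqrt\sigma$, whose mass is $(vh^2)^{3/4}$.
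- At the zero, a cube must have side about $n^{-1/(d+2)}$ to contain a sample. A slab of this width has mass $n^{-3/(d+2)}$.

## 3 Learning with positive and negative quasi-samples

### 3.1 Generalization error at a constant level

We call the pair $(P,\mathcal Q)$ *admissible* if some $q_0\in\mathcal Q$ satisfies

$$\int(q-q_0)^2f\le I(q)-I(q_0)\qquad\text{for all }q\in\mathcal Q. \tag{5}$$

This holds if $m\in\mathcal Q$. It also holds if $\mathcal Q$ is convex and $q_0$ minimizes $I$ on it. No bound on the complexity of $\mathcal Q$ is required. The *generalization error* is $G(q)=I(q)-I(q_0)$.

As in [1], we assume that the minimizations succeed, and we write $\hat q$ for a measurable minimizer of $\hat I$. We assess a learning method by

$$R=\sup\|G(\hat q)\|, \tag{6}$$

where the supremum is over admissible pairs and over the choice of minimizer.

The following benchmark is obtained by standard arguments (appendix B). Its exponent is familiar from density estimation without a lower bound [2][13].

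**Proposition 1** *Every learning method has $R\gtrsim\varepsilon_n(s)$, and some learning method has $R\lesssim\varepsilon_n(s)$.*

Ordinary noise reaches this benchmark up to three derivatives (appendix C).

**Theorem 1** *Let $s'=\min(s,3)$.*

*(a) For any noise kernel and $h=n^{-1/(s'+d)}$, we have $R\lesssim\varepsilon_n(s')$.*

*(b) For any measurable $w:\Omega\times\Omega\to[0,\infty)$ that does not depend on $P$ or on the samples, we have $R\gtrsim\varepsilon_n(s')$, with a constant independent of $w$.*

Part (b) allows the noise to depend on $n$ and on the input, and to be anisotropic, off-center or a mixture of many scales. Negative quasi-samples pass this limit, but they have one of their own (appendix D).

**Theorem 2** *Let $K$ be a short kernel of order $s$. Uniformly in $n^{-1/d}\le h\le1$,*

$$R\asymp h^s+v+{\sum}'\,(vh^k)^{(k+1)/(2k)}. \tag{7}$$

*The best level in this range gives $R\asymp\varepsilon_n(s)$ if $s\le6$, and loses a power of $n$ if $s>6$.*

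For example, when $d=2$ the term $k=2$ equals $n^{-3/4}$ for every $h$. No increase of the smoothness or of the order of the kernel removes it.

*Remark.* For an arbitrary network, without (5), lemma 2 gives

$$I(\hat q)-I(m)\le3\inf_{q\in\mathcal Q}\bigl(I(q)-I(m)\bigr)+16\Delta. \tag{8}$$

The upper bounds above are proved for $\|\Delta\|$. They therefore apply to any network once its approximation error is added.

### 3.2 A method to vary the noise level

Now let $w(x,x')=K_{h(x)}(x-x')$ for a *level function* $h:\Omega\to(0,1]$, as in the balloon estimator [16]. A *dyadic partition* $T$ is obtained from $\Omega$ by finitely many divisions of a cube into $2^d$ equal cubes. Let $|T|$ be its number of cubes, and let $h_T(x)$ be the side of the cube containing $x$. We choose $T$ with a penalty on its size, in the manner of [6].

1. For each dyadic partition $T$, obtain $\hat q_T$ by minimizing (2) with the level function $h_T$. Quasi-samples for it are generated by i) and ii).
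   - i) Choose uniformly an index $i$ and one of the side lengths $\ell$ occurring in $T$.
   - ii) Draw $u$ from $K$. Keep $(X_i+\ell u,Y_i)$ if its input lies in a cube of $T$ of side $\ell$.
2. Compute the mean square error $I_{\rm val}(\hat q_T)$ on $n$ further samples. Output the $\hat q_T$ that minimizes $I_{\rm val}(\hat q_T)+12|T|/n$.

Put

$$s_d=\begin{cases}4&(d\le4),\\ 3d/(d-1)&(d\ge5),\end{cases}\qquad \lambda_n=\begin{cases}\log n&(d=4,\ s\ge4),\\1&\text{otherwise.}\end{cases}$$

**Theorem 3** *Let $K$ be a noise kernel and $s'=\min(s,s_d)$.*

*(a) For every $P$ there is a nonrandom dyadic partition $T$ with $\|G(\hat q_T)\|\lesssim|T|/n\lesssim\lambda_n\varepsilon_n(s')$. The algorithm above, which knows neither $P$ nor $s$, has $R\lesssim\lambda_n\varepsilon_n(s')$.*

*(b) Let $s\ge s_d$, and let $K$ be short and bounded below by a positive constant near the origin. Then nonrandom level functions have $R\gtrsim\lambda_n\varepsilon_n(s_d)$, even if they are chosen with knowledge of $P$. For $d\ge5$ this remains true when the level function also depends on the samples in an arbitrary way.*

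The proof is in appendix E.

## 4 Concluding remarks

We determined the smoothness up to which three forms of regularization learning attain the best order of generalization error.

| Quasi-samples | Level | Range of optimality |
|---|---|---|
| positive | constant | $s\le3$ |
| positive | varying | $s\le\min(4,3d/(d-1))$, except $s=d=4$ |
| signed | constant | $s\le6$ |

At a constant level, negative quasi-samples are therefore both needed and sufficient exactly when $3<s\le6$.

These are worst-case statements for the square loss, and they say nothing about the cost of the minimization. For $d\le4$, theorem 3(b) does not cover level functions that depend on the training samples. Signed kernels with a varying level, and noise whose shape adapts to the samples, remain to be studied.

## Appendix A  Error of Parzen method near zeros

In this appendix $g$ is $f_0$ or $f_1$, and $\hat g$ is its Parzen estimate. The function $\phi(a,t)$ decreases in $a$ and increases in $|t|$. For $\lambda\ge1$,

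$$\phi(a,t)\le\min(|t|,t^2/a),\qquad\phi(a,\lambda t)\le\lambda^2\phi(a,t).$$

Hence $\phi(a,t+t')\le4\phi(a,t)+4\phi(a,t')$. We use these properties without comment.

Fix a finite set of unit vectors $e$ such that every partial derivative of order $k<s$ is a linear combination of the $\partial_e^k$. Put $a_k(x)=\max_e|\partial_e^kg(x)|$. The odd terms cancel in Taylor's formula, so

$$|g(x+u)+g(x-u)-2g(x)|\lesssim|u|^s+{\sum}'|u|^ka_k(x). \tag{9}$$

The next lemma limits the set on which $g$ is small compared with a derivative. It combines the classical sublevel estimate [5] with a covering of the kind used in [7]. A related estimate for the first derivative is in [9].

**Lemma 1** *Let $k$ be an integer with $2\le k<s$. For $r\in2^{\mathbb Z}$ put*

$$E_r=\{x\in\Omega:\ r^{s-k}\le a_k(x)<(2r)^{s-k}\}.$$

*There are numbers $\pi_r\ge0$ with $\sum_r\pi_r\lesssim1$ such that, for all $t,\sigma>0$,*

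$$|\{x\in E_r:\ g(x)\le t^kr^s\}|\le\pi_r\min(1,t), \tag{10}$$

$$\int_{E_r}\phi(g,\sigma)\le2\pi_r\,\sigma^{1+1/k}r^{-s/k}. \tag{11}$$

**Proof of lemma 1** Since $\sum_r|E_r|\le1$, (10) follows once we show

$$\sum_r\sup_{t>0}t^{-1}|\{x\in E_r:g\le t^kr^s\}|\lesssim1. \tag{12}$$

Treat each direction $e$ separately and apply Fubini's theorem. It then suffices to prove (12) for a function of one variable, with $a_k=|g^{(k)}|$, on an interval of length $\sqrt d$.

Suppose $|g^{(k)}|\ge a$ on an interval. Then the part of it where $|g|\le\delta$ has measure $\lesssim(\delta/a)^{1/k}$. Indeed, a set of measure greater than $l$ contains $k+1$ points at mutual distances at least $l/k$, and their divided difference gives $a/k!\le(k+1)\delta(k/l)^k$.

Let $\rho(x)=\max_{k\le j<s}|g^{(j)}(x)|^{1/(s-j)}$, which is $\lesssim1$. By Taylor's formula there is a constant $c>0$ such that on $J_x=[x-c\rho(x),x+c\rho(x)]$,

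$$|g^{(j)}-g^{(j)}(x)|\le\tfrac12\rho(x)^{s-j}\qquad(k\le j<s).$$

By Vitali's lemma, the part of our interval where $\rho>0$ is covered by intervals $J_{x_i}$ whose concentric fifths are disjoint. Thus $\sum_i\rho(x_i)\lesssim1$.

Fix $J=J_{x_i}$ and $\rho=\rho(x_i)$, and let $j$ attain the maximum defining $\rho$. On $J$ we have $|g^{(j)}|\ge\rho^{s-j}/2$ and $|g^{(k)}|\le3\rho^{s-k}/2$. If $E_r$ meets $J$, then $r^{s-k}\le3\rho^{s-k}/2$.

If $j=k$, it follows that $|g^{(k)}|\ge r^{s-k}/3$ on all of $J$. If $j>k$, Rolle's theorem shows that $g^{(k)}$ takes each of the values $\pm r^{s-k}$ at most $j-k$ times on $J$. In both cases $E_r\cap J$ is covered by a bounded number of intervals on which $|g^{(k)}|\ge r^{s-k}/3$. Hence

$$|\{x\in E_r\cap J:g\le t^kr^s\}|\lesssim tr.$$

Summing over the dyadic $r\lesssim\rho$, and then over $i$, gives (12).

By (10) and the layer cake formula, the left side of (11) is at most

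$$\pi_r\int_0^\infty\min\Bigl(\sigma,\frac{\sigma^2}{t^kr^s}\Bigr)dt=\frac{k}{k-1}\,\pi_r\,\sigma^{1+1/k}r^{-s/k}.$$

Q.E.D.

**Theorem 4** *For a noise kernel, $\|\Delta\|\lesssim v+h^{\min(s,3)}$. For a kernel of order $s$, $\|\Delta\|$ is at most a constant times the right side of (7).*

**Proof of theorem 4** Fix $x$ and put

$$b=K_h*g-g,\qquad \zeta=\hat g-K_h*g,\qquad \bar g=|K_h|*g,\qquad\sigma^2=v(\bar g+v).$$

The estimate $\hat g$ is an average of $n$ independent variables whose $j$-th absolute moments are $\lesssim h^{-d(j-1)}\bar g$. Hence $\mathrm E\zeta^4\lesssim v^2\bar g^2+v^3\bar g\lesssim\sigma^4$. Since $\phi(g,\zeta)\le(1+\zeta^2/\sigma^2)\phi(g,\sigma)$,

$$\|\phi(g,\hat g-g)\|\lesssim\phi(g,b)+\phi(g,\sigma). \tag{13}$$

By Minkowski's inequality, it remains to integrate the right side over $\Omega$.

*Noise kernels.* Here $\bar g=g+b$, so $\sigma\lesssim\sqrt{vg}+|b|+v$. Using $\phi(g,\sqrt{vg})\le v$, and bounding $b$ by (9), we obtain

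$$\|\phi(g,\hat g-g)\|\lesssim v+h^s+{\sum}'\phi(g,h^ka_k). \tag{14}$$

Lowering $s$ changes $L$ only by a constant factor, so we may assume $s\le3$. The sum is empty for $s\le2$. For $2<s\le3$ use lemma 1 with $k=2$. If $r\ge h$, (11) gives

$$\int_{E_r}\phi(g,h^2a_2)\lesssim\pi_r(h^2r^{s-2})^{3/2}r^{-s/2}=\pi_rh^3r^{s-3}\le\pi_rh^s.$$

Outside these sets $h^2a_2\lesssim h^s$. This proves the first claim.

*Kernels of order $s$.* Now $|b|\lesssim h^s$. By (9), $\bar g\lesssim g+h^s+\sum'h^ka_k$. So (13) is

$$\lesssim v+h^s+{\sum}'\phi\bigl(g,\sqrt{vh^ka_k}\bigr).$$

Fix $k$. Outside $\bigcup_{r\ge h}E_r$, the $k$-th term is $\lesssim\sqrt{vh^s}\le v+h^s$. By (11), its integral over $E_r$ is

$$\lesssim\pi_r\,(vh^kr^{s-k})^{(k+1)/(2k)}r^{-s/k}.$$

The factor after $\pi_r$ is a multiple of a power of $r$, and $E_r$ is empty unless $r\lesssim1$. On $h\le r\lesssim1$ this factor is therefore bounded, up to a constant, by the sum of its values at $r=h$ and $r=1$. These are

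$$v^{(k+1)/(2k)}(h^s)^{(k-1)/(2k)}\le v+h^s\qquad\text{and}\qquad(vh^k)^{(k+1)/(2k)}.$$

Summing over $r$ and $k$ proves the second claim. Q.E.D.

## Appendix B  Auxiliary results and proof of proposition 1

**Lemma 2** *For arbitrary, possibly signed, $\hat f_0$ and $\hat f_1$ in (3), inequality (8) holds. For an admissible pair, $G(\hat q)\le16\Delta$.*

**Proof of lemma 2** For $0\le u\le1$ we have $2|t|u\le au^2/4+8\phi(a,t)$. If $|t|\ge a$, this follows from $\phi\ge|t|/2$. Otherwise it follows from $2|t|u\le au^2/4+4t^2/a$ and $\phi\ge t^2/(2a)$.

For any $q\in\mathcal Q$ we have $\hat I(\hat q)\le\hat I(q)$. Thus (3) gives

$$I(\hat q)-I(q)\le2\sum_j\int|\hat f_j-f_j|\,|\hat q-q|\le\frac14\int(\hat q-q)^2f+8\Delta.$$

Taking $q=q_0$ and using (5) gives the second claim. For (8), use $I(q)-I(m)=\int(q-m)^2f$ and $(\hat q-q)^2\le2(\hat q-m)^2+2(q-m)^2$. Q.E.D.

We also need the standard bound for penalized validation (see [12]).

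**Lemma 3** *Let the pair be admissible, let $q_T\in\mathcal Q$ be countably many fixed functions, and let $\sum_Te^{-c_T}\le1$. If $\hat T$ minimizes $I_{\rm val}(q_T)+6c_T/n$, then $\|G(q_{\hat T})\|\lesssim G(q_T)+(c_T+1)/n$ for every $T$.*

**Proof of lemma 3** The variable $(Y-q_T(X))^2-(Y-q_0(X))^2$ lies in $[-1,1]$. By (5), its second moment is at most $4G(q_T)$. By Bernstein's inequality, with probability at least $1-2e^{-t}$, all $T$ satisfy

$$|I_{\rm val}(q_T)-I_{\rm val}(q_0)-G(q_T)|\le G(q_T)/2+6(c_T+t)/n.$$

On this event $G(q_{\hat T})\le3G(q_T)+24(c_T+t)/n$. Integration of the tail gives the claim. Q.E.D.

**Test densities** Let $\psi_0$ be a smooth density supported in $[0,1/4]$ with mean $1/8$, and put $\psi_1(y)=\psi_0(1-y)$. All lower bounds use densities

$$P(x,y)=p_0(x)\psi_0(y)+p_1(x)\psi_1(y),\qquad\text{for which}\quad 2m-1=\frac34\cdot\frac{p_1-p_0}{p_1+p_0}.$$

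A sample from the $j$-th summand is said to have *type* $j$.

Fix smooth densities $\chi,\tilde\chi$ supported in $\Omega$ such that on $[-1/4,1/4]^d$, $\chi$ equals a constant $\chi_0>0$ and $\tilde\chi$ vanishes. Put $\Omega_0=[-1/8,1/8]^d$. For a short kernel, only inputs in the *window* $x+[-h/8,h/8]^d$ have weight at $x$. Windows of points of $\Omega_0$ lie in $[-1/4,1/4]^d$.

Except in the last part of appendix E, $\mathcal Q$ is the set of all measurable functions into $[0,1]$. Then $G(\hat q)=\int(\hat q-m)^2f$, and $\hat I$ is minimized pointwise. Where all weights vanish we take $\hat q(x)=0$. We bound $\mathrm EG$ from below, using three facts.

(F1) Let $w\ge0$, and let $W_j$ be the total weight at $x$ of the samples of type $j$. If $p_1(x)\ge p_0(x)$ and $W_0\ge8W_1$, then $m(x)\ge1/2$ and $\hat q(x)\le3/8$.

(F2) Let $w\ge0$ be nonrandom and $w_i=w(x,X_i)$. Put $V=\sum w_i^2/(\sum w_i)^2$, with $V=1$ if all weights vanish. The conditional variances of the outputs are bounded below and $m\ge1/8$, so $\mathrm E(\hat q(x)-m(x))^2\gtrsim\mathrm EV$. If $\nu$ weights are nonzero, then $V\ge1/(1+\nu)$.

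(F3) Put $F=\hat f(x)$ and $N=\hat f_1(x)-\hat f_0(x)$. Then $a=\hat q(x)-1/2$ minimizes $Fa^2-Na$ on $[-1/2,1/2]$. If $N\ne0$, a minimizer is an endpoint or equals $N/(2F)$. Hence $|a|\ge\frac12\min(1,|N|/|F|)$.

**Proof of proposition 1** For the lower bound, place $\asymp h_0^{-d}$ disjoint translates of $\frac12h_0^s\chi(x/h_0)$ in $\Omega_0$, and give each an independent uniform type. Supply the remaining mass by a multiple of $\tilde\chi$ of type 0. Each translate has mass $1/(2n)$, so it receives no sample with probability at least $1/2$. In that case, given the data, $m$ equals $1/8$ or $7/8$ on it with equal probability. The average error of any method is therefore $\gtrsim h_0^{-d}/n=\varepsilon_n(s)$.

For the upper bound, put $\varepsilon=\varepsilon_n(s)$. The set $C_s$ has an $\varepsilon$-net in the supremum norm on $\Omega$ whose cardinality has logarithm $\lesssim\varepsilon^{-d/s}=n\varepsilon$ [11]. Use each pair of its members as $(\hat f_0,\hat f_1)$ and minimize (3). By lemma 2, one of the resulting functions has $G\le32\varepsilon$. Select among them by lemma 3, with $c_T$ the logarithm of their number. Q.E.D.

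## Appendix C  Proof of theorem 1

Part (a) follows from theorem 4 and lemma 2. By proposition 1, it remains to show $R\gtrsim r^3$ for $r=n^{-1/(d+3)}$. We choose a small constant $\theta$, and then a small constant $\eta\le1$.

First take $p_0=p_1=\chi/2$, and denote the inputs by $U_1,\dots,U_n$. Call $x\in\Omega_0$ *stable* if $\mathrm EV\le\theta r^3$. If the stable points fill at most half of $\Omega_0$, (F2) gives $\mathrm EG\gtrsim r^3$. So assume that they fill more than half.

Fix a stable $x$, and put $w_i=w(x,U_i)$ and $W=\sum w_i$. The number $\nu$ of inputs in $x+[-2r,2r]^d$ has mean $\lesssim nr^d=r^{-3}$. With probability at least $1/2$, both $V\le4\theta r^3$ and $\nu\le4\mathrm E\nu$. Then $W>0$, and for small $\theta$ the weight inside that cube is at most $\sqrt{\nu V}\,W\le W/2$. Hence there is a coordinate $j=j(x)$ such that the event

$$V\le4\theta r^3,\qquad\sum_{i:\,|U_{ij}-x_j|>2r}w_i\ge\frac W{2d}>0 \tag{15}$$

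has probability at least $1/(2d)$.

Put $\tau=\eta r$. For $|t|\le1/4$, define the density $P_{j,t}$ by

$$p_0(x')=(x'_j-t)^2\chi(x')/Z,\qquad p_1(x')=\tau^2\chi(x')/Z. \tag{16}$$

The normalizing constant satisfies $1\lesssim Z\le1$.

When $|t-x_j|\le\tau$, a sample from $P_{j,t}$ can be made from the $U_i$ as follows, independently for each $i$.

- With probability $\tau^2/Z$, keep $U_i$ and give it type 1.
- If $|U_{ij}-x_j|>2r$, then with a further probability $r^2$, keep $U_i$ and give it type 0.
- Otherwise replace $U_i$ by a new input of type 0, with density proportional to $p_0(x')-r^2\chi(x')1\{|x'_j-x_j|>2r\}$.

The last function is nonnegative, because $|x'_j-t|\ge r$ where the indicator equals one.

Condition on $U_1,\dots,U_n$ satisfying (15). By Markov's inequality, $W_1\le4\tau^2W/Z$ with probability at least $3/4$. The weight of the kept inputs of type 0 has mean at least $r^2W/(2d)$ and variance at most $r^2VW^2\le4\theta r^5W^2$. By Chebyshev's inequality, $W_0\ge r^2W/(4d)$ with probability at least $1-64\theta d^2r\ge3/4$. For small $\eta$ these two events imply $W_0\ge8W_1$.

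Since $p_1(x)\ge p_0(x)$, (F1) shows that the error at $x$ is at least $1/8$ with probability at least $1/(4d)$. Also $f(x)\gtrsim\tau^2$. Integration over $|t-x_{j(x)}|\le\tau$ and over the stable points gives

$$\sum_{j=1}^d\int_{-1/4}^{1/4}\mathrm E_{P_{j,t}}G\;dt\gtrsim\tau^3\gtrsim r^3.$$

So some $P_{j,t}$ has $\mathrm EG\gtrsim r^3$. Q.E.D.

## Appendix D  Proof of theorem 2

The upper bound in (7) follows from theorem 4 and lemma 2. We prove the lower bound term by term, with $F,N,a$ as in (F3).

*The terms containing $v$.* Let $k$ be even with $0\le k<s$, and suppose $v\le h^k$. This always holds for $k=0$. Put $\sigma=\sqrt{vh^k}\le h^k$, and take $p_0=p_1$ proportional to $x_1^k\chi$. Then $m=1/2$. The variable $2Y-1$ is centered, independent of $X$, and has absolute value in $[1/2,1]$.

Let $x\in\Omega_0$, and if $k\ge2$ require $|x_1|\le\sigma^{1/k}/8$. Then $|x_1|\le h$ for $k\ge2$, so in all cases

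$$\mathrm EN^2\asymp v\int K(u)^2(x_1-hu_1)^kdu\asymp\sigma^2,\qquad \mathrm EN^4\lesssim\sigma^4+v^3h^k\lesssim\sigma^4.$$

Also $\operatorname{Var}F\lesssim\sigma^2$, and $\mathrm EF=f(x)$ because $K$ reproduces polynomials of degree $k$. By the Paley–Zygmund and Chebyshev inequalities, with probability bounded below,

$$|N|\gtrsim\sigma,\qquad|F|\lesssim f(x)+\sigma.$$

For $k=0$, (F3) gives $|a|\gtrsim\sqrt v$ on this event, and hence $R\gtrsim v$. For $k\ge2$ we have $f(x)\lesssim\sigma$, so $|a|\gtrsim1$. Integration of $f$ over the slab gives

$$R\gtrsim\sigma^{1+1/k}=(vh^k)^{(k+1)/(2k)}.$$

If instead $v>h^k$, this term is at most $v^{1+1/k}\le v$ and needs no proof.

*The term $h^s$.* By the Riemann–Lebesgue lemma, choose $\omega\ge1$ such that $\kappa=\int K(u)\cos(\omega u_1)du$ satisfies $|\kappa|\le1/2$. Put $\gamma(x)=\cos(\omega x_1/h)$ and $A=ch^s$, and take

$$p_1=A\chi\frac{1+\gamma}2,\qquad p_0=A\chi\frac{1-\gamma}2+(1-A)\tilde\chi.$$

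For a small constant $c$, the density belongs to $C_s$. On $\Omega_0$,

$$2m-1=\tfrac34\gamma,\qquad \mathrm EF=f=A\chi_0,\qquad \mathrm EN=\tfrac34\kappa\gamma A\chi_0,$$

and the variances of $F$ and $N$ are $\lesssim vA$.

Suppose $v\le\theta A$ for a small constant $\theta$. Then with probability at least $1/2$ we have $F>0$ and $|2\hat q-1|=|N|/F\le1/2$. The part of $\Omega_0$ where $|\gamma|\ge5/6$ has measure bounded below, and there $|2m-1|\ge5/8$. Thus $R\gtrsim A$. If $v>\theta A$, the same follows from $R\gtrsim v$. This proves (7).

*The threshold.* At $h=h_0$ we have $v=h^s$. The $k$-th term of (7) is then at most $h^s$ exactly when $s\le k(k+1)/(k-1)$. This reads $s\le6$ for $k=2$ and $s\le20/3$ for $k=4$. So $R\asymp\varepsilon_n(s)$ for $s\le6$.

Let $s>6$, and suppose $R\le n^\eta\varepsilon_n(s)$. The first two terms of (7) force $h/h_0$ to lie between two powers $n^{\pm O(\eta)}$. The term $k=2$ is then at least $n^{-O(\eta)}h_0^{3(s+2)/4}$. Since $3(s+2)/4<s$, this is a contradiction for small $\eta>0$ and large $n$. Q.E.D.

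## Appendix E  Proof of theorem 3

**Proof of (a)** A partition $T$ has a prefix code with one bit for each of the fewer than $2|T|$ nodes of its tree. Hence $\sum_Te^{-2|T|}\le1$. Apply lemma 3 conditionally on the training samples, together with lemma 2. It then suffices to find a nonrandom $T$ with

$$\|\Delta\|\lesssim|T|/n\lesssim\lambda_n\varepsilon_n(s').$$

We may assume $s\le s_d$. For $s\le3$, theorem 4 shows that the uniform partition of side $\asymp h_0$ is sufficient. So let $3<s\le s_d\le4$.

For $g=f_0,f_1$ put $B_\ell(x)=\phi(g(x),\ell^2a_2(x))$. Let $\Lambda\ge1$ be a large constant. Call a cube of side $\ell\le h_0$ *bad* if, for one of the two functions, it contains a point with $B_\ell(x)>\Lambda/(n\ell^d)$. Starting from $\Omega$, divide every cube that is bad or has side greater than $h_0$. The process stops because $B_\ell\lesssim\ell^2$.

For $\ell\le h_0$ we have $\ell^s\le1/(n\ell^d)$. By (14), each final cube therefore contributes $\lesssim1/n$ to $\|\Delta\|$. There are $\lesssim h_0^{-d}=n\varepsilon_n(s)$ dyadic cubes of side greater than $h_0$. It remains to count the bad cubes for one function $g$.

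Let $x$ be a point that makes a cube bad. Then $a_2(x)>\Lambda\ell^{s-2}$. For $|u|\le\ell$, (9) and $g\ge0$ give

$$g(x\pm u)\lesssim g(x)+\ell^2a_2(x).$$

Since $s\le4$, we also have

$$|\partial_e^2g(x+u)+\partial_e^2g(x-u)-2\partial_e^2g(x)|\lesssim\ell^{s-2}.$$

So for large $\Lambda$, at least one of the points $x\pm u$ has $a_2\ge a_2(x)/2$. At that point $B_\ell\gtrsim B_\ell(x)$, with a constant independent of $\Lambda$. For large $\Lambda$, the set

$$S_\ell=\{B_\ell\ge1/(n\ell^d)\}\subset\Omega$$

therefore fills at least half of the ball of radius $\ell$ about $x$. These balls have bounded overlap for different cubes of side $\ell$. Hence the number of bad cubes of side $\ell$ is $\lesssim\ell^{-d}|S_\ell|$.

Use lemma 1 with $k=2$, and put $M=nr^{s+d}$ and $z=\ell/r$. At a point of $S_\ell\cap E_r$, the bounds $B_\ell\le\ell^2a_2$ and $B_\ell\le\ell^4a_2^2/g$ imply

$$Mz^{d+2}\ge2^{2-s},\qquad g\lesssim Mz^{d+4}r^s.$$

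The first inequality and $\ell\le h_0$ give $r\ge h_0/2$. Thus $1\lesssim M\lesssim n$. By (10), the total number of bad cubes is

$$\lesssim\sum_r\pi_rr^{-d}\sum_{z\gtrsim M^{-1/(d+2)}}\min\bigl(z^{-d},\,M^{1/2}z^{(4-d)/2}\bigr), \tag{17}$$

where $z$ runs over powers of two.

The two entries of the minimum agree at $z=M^{-1/(d+4)}$. Summing on both sides of this value bounds the inner sum by a constant times

$$M^{d/(d+4)}\ \ (d\le3),\qquad M^{1/2}\log(2+M)\ \ (d=4),\qquad M^{(d-1)/(d+2)}\ \ (d\ge5).$$

In each case the exponent equals $d/(s_d+d)$. So the inner sum is $\lesssim\lambda_nM^{d/(s+d)}=\lambda_nr^dh_0^{-d}$. Since $\sum\pi_r\lesssim1$, (17) is $\lesssim\lambda_nh_0^{-d}=n\lambda_n\varepsilon_n(s)$. Q.E.D.

**Proof of (b)** Put $\mu=\int u_1^2K(u)du>0$. In each case below, $\Lambda$ is a large constant.

*Case $d\le3$.* Take $p_1=(\frac12+x_1^2)\chi$ and $p_0=(\frac12-x_1^2)\chi$, so that $m=\frac12+\frac34x_1^2$. Fix $x\in\Omega_0$, and put $h=h(x)$ and $h_1=\Lambda n^{-1/(d+4)}$.

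If $h\le h_1$, the mean number of inputs in the window is $\lesssim nh_1^d$. By (F2) and Jensen's inequality, the mean square error at $x$ is $\gtrsim n^{-4/(d+4)}$.

If $h>h_1$, put $S=\hat f_1(x)-m(x)\hat f(x)$. Then $\mathrm ES=\frac34\chi_0\mu h^2$ and $\mathrm E\hat f(x)=\chi_0$. Both variances are $\lesssim v\le\Lambda^{-d-4}h^4$. For large $\Lambda$, we have $\hat q(x)-m(x)=S/\hat f(x)\gtrsim h^2$ with probability at least $1/2$. The mean square error is again $\gtrsim n^{-4/(d+4)}$.

Integration over $\Omega_0$ gives $R\gtrsim\varepsilon_n(4)$.

*Case $d\ge5$.* Put $r=n^{-1/(d+2)}$, and take the density $P_{1,0}$ of (16) with $\tau=\eta r$, $\eta\le1$. Choose $\delta>0$ such that $K\ge\delta$ on $[-\delta,\delta]^d$. Fix $x\in\Omega_0$ with $|x_1|\le\tau$.

For dyadic $\ell\in[\Lambda r,1]$, let $\nu_0(\ell)$ count the inputs of type 0 in $x+[-\delta\ell/2,\delta\ell/2]^d$. Let $\nu_1(\ell)$ count those of type 1 in $x+[-\ell/8,\ell/8]^d$. For a constant $c>0$,

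$$\mathrm E\nu_0(\ell)\ge2c(\ell/r)^{d+2},\qquad\mathrm E\nu_1(\ell)\lesssim\eta^2(\ell/r)^d.$$

By Chebyshev's and Markov's inequalities, the two conditions

$$\nu_0(\ell)\ge c(\ell/r)^{d+2},\qquad\nu_1(\ell)\le\eta(\ell/r)^{d+2} \tag{18}$$

fail with probabilities $\lesssim(r/\ell)^{d+2}$ and $\lesssim(r/\ell)^2$. Fix $\Lambda$ so large that (18) holds for all these $\ell$ simultaneously with probability at least $1/2$. Then take $\eta$ small.

On this event consider any $h\in(0,1]$, and let $\ell$ be the smallest of these dyadic numbers with $\ell\ge h$. If $h\le\ell/2$, then $\ell<2\Lambda r$, so $\nu_1(\ell)<1$ and $W_1=0$. If $h>\ell/2$, then

$$W_0\ge h^{-d}\delta\,\nu_0(\ell),\qquad W_1\le h^{-d}\nu_1(\ell)\sup K.$$

In both cases $W_0\ge8W_1$. By (F1), the error at $x$ is at least $1/8$ for all levels at once. Since $f(x)\gtrsim\tau^2$, integration over the slab gives $R\gtrsim\tau^3\gtrsim n^{-3/(d+2)}=\varepsilon_n(s_d)$, however the level is chosen.

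*Case $d=4$.* Here we use a convex set $\mathcal Q$. Let $x^*$ be $x$ with the sign of $x_2$ reversed, and put

$$A=\{x:\ |x_1|,|x_3|,|x_4|\le1/8,\ \ 3/16\le x_2\le1/4\}.$$

Take a fixed smooth density with $(p_0,p_1)=(c_0x_1^2,0)$ on $A+[-1/8,1/8]^4$, and $(p_0,p_1)=(0,c_0)$ on the mirror image of that box. Let $\mathcal Q$ consist of all $q$ such that

$$q(x^*)-\tfrac12=x_1^2\bigl(q(x)-\tfrac12\bigr)\qquad(x\in A).$$

Fix $x\in A$ with $b=|x_1|\ge n^{-1/6}$. Put $M=n^{1/2}b^3\ge1$, $\alpha=\hat f(x)$ and $\beta=b^2\hat f(x^*)$. The value $a=\hat q(x)-1/2$ minimizes $Fa^2-Na$, where now

$$F=\alpha+b^2\beta,\qquad N=(\hat f_1-\hat f_0)(x)+b^2(\hat f_1-\hat f_0)(x^*).$$

With $f_j$ in place of $\hat f_j$, the coefficient $N$ vanishes. Thus $q_0=1/2$ on $A$, and (5) gives $G\ge c_0\int_Ax_1^2a^2$. We show $\mathrm Ea^2\gtrsim1/M$.

The two terms of $N$ lie in $[-\alpha,-\alpha/2]$ and $[\beta/2,\beta]$. If $\alpha=\beta=0$, we take $\hat q(x)=0$, so $|a|=1/2$. Otherwise, as in (F3),

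$$|a|\ge\frac{|N|}{2(\alpha+\beta)}. \tag{19}$$

Let $\nu$ and $\nu^*$ count the inputs in the windows of $x$ and $x^*$. If $\alpha\ge4\beta$ or $\beta\ge4\alpha$, then $|a|\ge1/10$. In the remaining case $\alpha\asymp\beta$, and the variance of $N$ given the inputs is $\gtrsim\alpha^2/\nu+\beta^2/\nu^*$. In all cases, therefore,

$$\mathrm E[a^2\mid X_1,\dots,X_n]\gtrsim\frac1{1+\min(\nu,\nu^*)}.$$

If $\min(\mathrm E\nu,\mathrm E\nu^*)\le\Lambda M$, Jensen's inequality gives $\mathrm Ea^2\gtrsim1/M$.

Suppose both means exceed $\Lambda M$, and write $h=h(x)$. Then $nh^4(b^2+h^2)\gtrsim\Lambda M$ and $nh(x^*)^4\gtrsim\Lambda M$. So $N$ and $\alpha+\beta$ have standard deviations $\lesssim(b^2+h^2)/\sqrt{\Lambda M}$, while

$$\mathrm E(\alpha+\beta)\lesssim b^2+h^2,\qquad|\mathrm EN|=\tfrac34c_0\mu h^2\gtrsim\frac{b^2+h^2}{\sqrt M}.$$

The last inequality is clear for $h\ge b$. For $h<b$ it follows from $(h/b)^4\gtrsim M/(nb^6)=1/M$. For large $\Lambda$, (19) and Chebyshev's inequality give $|a|\gtrsim M^{-1/2}$ with probability at least $1/2$.

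Thus $\mathrm Ea^2\gtrsim1/M$ for every nonrandom level function, and

$$R\gtrsim\int_{n^{-1/6}}^{1/8}\frac{b^2}{n^{1/2}b^3}\,db\gtrsim n^{-1/2}\log n.$$

Q.E.D.
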